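# THE FAINTEST EDGES IN THE NON-CONVEX HYBRID TOTAL VARIATION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images restored with non-convex total variation (TV) have a gap: at each pixel, the gradient is either zero or larger than a positive constant. For first order TV, this gap is at worst polynomially small in the number $n$ of pixels. To reduce staircase artifacts, a non-convex second order term is often added. We determine its effect on the gap in the box-constrained Poisson model with exponents $\alpha_1,\alpha_2\in(0,1)$ on the gradient and the Hessian. Suppose that the two weights have a fixed ratio and are sufficiently small, independently of $n$. Then the worst-case gap over data with bounded mean is $e^{-\Theta(n)}$ for local minimizers. For global minimizers it is $e^{-\Theta(n)}$ if $\alpha_1\ge\alpha_2$, and it is $n^{-1/(\alpha_2-\alpha_1)}$, up to a power of $\log n$, if $\alpha_1<\alpha_2$. The lower bounds hold for all positive weights, and the upper bounds already occur in pure denoising.

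## 1. Introduction

In photon-limited imaging, an image $u$ with $n=N^2$ pixels is estimated from Poisson counts $b$ with mean $Au$, where $A$ is the identity or a blur. A good regularizer should keep edges sharp without breaking smooth regions into steps. For this purpose Oh et al. [6] combined non-convex first and second order TV, and Jeong, Jung and Yun [4] used this regularizer in the Poisson model

$$
\min_{u\in U}\ E(u):=f(u)+c_1\sum_p|\nabla u(p)|^{\alpha_1}+c_2\sum_p|\nabla^2u(p)|^{\alpha_2}. \tag{1}
$$

Here $f(u)=\langle\mathbf 1,Au\rangle-\langle b,\log(Au)\rangle$, $U=[\upsilon,C]^n$ with $0<\upsilon<C$, $c_1,c_2>0$, and $0<\alpha_1,\alpha_2<1$. We take the powers pixel by pixel, in agreement with the pixelwise shrinkage in [4].

The edge preservation of non-convex models is usually explained by *lower bound theory*. Nikolova [5] showed that the nonzero differences of a local minimizer are bounded away from zero, and Chen, Ng and Zhang [2] gave computable bounds under box constraints; see also [1]. Zeng and Wu [11, 12] treated isotropic gradients. Closest to (1) are the lower bounds of Wang, Wu and Tai [9], for a non-Lipschitz first order term combined with a higher order term, and of Wu et al. [10], for infimal convolutions. Such a bound separates edges from flat regions only if it is not too small. To our knowledge, the true order of the gap for a hybrid regularizer has not been determined.

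We therefore ask how faint an edge of a minimizer of (1) can be. Call $(A,b)$ *admissible* if $A$ and $b$ have nonnegative entries, $A\mathbf 1=\mathbf 1$, and $\|b\|_1\le Cn$. Let $\gamma_{\rm loc}(n)$ be the infimum of the nonzero values $|\nabla u(p)|$ over all admissible pairs, local minimizers $u$, and pixels $p$. Define $\gamma_{\rm glob}(n)$ in the same way with global minimizers.

Without the second order term, both quantities are at least a constant times $n^{-1/(1-\alpha_1)}$. With it, for sufficiently small weights of any fixed ratio, we prove

$$
\gamma_{\rm loc}(n)=e^{-\Theta(n)},\qquad
\gamma_{\rm glob}(n)=
\begin{cases}
e^{-\Theta(n)}&\text{if }\alpha_1\ge\alpha_2,\\[2pt]
n^{-1/(\alpha_2-\alpha_1)+o(1)}&\text{if }\alpha_1<\alpha_2.
\end{cases}
$$

The reason is that a vanishing gradient only copies a grey value, whereas a vanishing Hessian averages two values. By repeated averaging, a contrast of order one can force a residual $\varepsilon=e^{-\Theta(n)}$ elsewhere in the image. A global minimizer leaves this residual in a gradient, at a cost of order $\varepsilon^{\alpha_1}$, or in a Hessian, at a cost of order $\varepsilon^{\alpha_2}$. We also show that, for small weights, an exponentially small residual survives pixelwise perturbations of the data whose size is independent of $n$.

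Throughout, $|\cdot|$ is the Euclidean or Frobenius norm at one pixel, and primes on functions denote derivatives in $\mathbb R^n$. A *term* $t$ is one of the $2n$ summands of the regularizer, written $c_t|L_tu|^{\alpha_t}$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line and never depend on $n$, $A$ or $b$.

## 2. Lower bounds for the gap

In this section, we bound the gap from below for arbitrary weights and admissible $(A,b)$.

We use the operators of [4]. At an interior pixel, $\nabla u(p)=(u_{p+e_1}-u_p,\ u_{p+e_2}-u_p)$, and $\nabla^2u(p)$ has the entries

$$
\begin{aligned}
H_{ii}&=u_{p+e_i}-2u_p+u_{p-e_i}\quad(i=1,2),\\
H_{12}&=u_{p+e_1+e_2}-u_{p+e_1}-u_{p+e_2}+u_p,\\
H_{21}&=u_p-u_{p-e_1}-u_{p-e_2}+u_{p-e_1-e_2}.
\end{aligned}
$$

These are compositions of first differences, and a first difference that would leave the image is set to zero. The *stencils* of the two terms at $p$ are

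$$
T(p)=p+\{0,e_1,e_2\},\qquad H(p)=p+\{0,\pm e_1,\pm e_2,\pm(e_1+e_2)\}.
$$

Each pixel lies in at most ten stencils. Every entry of every $L_t$ is a linear form whose coefficients are integers with sum zero, Euclidean norm at most $\sqrt6$, and $\ell^1$ norm at most $4$. Also $Au\ge\upsilon\mathbf 1$ on $U$. Hence

$$
|L_td|\le8\|d\|_\infty\quad(d\in\mathbb R^n),\qquad \|f'(u)\|_1\le(1+C/\upsilon)\,n\quad(u\in U). \tag{2}
$$

The first theorem covers both kinds of terms. Its proof uses a sign-conforming direction, in the spirit of [7], and standard determinant estimates from linear programming [8].

**Theorem 2.1.** *Let $u$ be a local minimizer of (1). Then every term with $L_tu\ne0$ satisfies*

$$
|L_tu|\ge(Kn^26^n)^{-1/(1-\alpha_t)}.
$$

*Proof.* Let $\mathcal A=\{p:u_p\in\{\upsilon,C\}\}$. Suppose that $d$ vanishes on $\mathcal A$ and that $L_td=0$ whenever $L_tu=0$. For small $|s|$, the point $u+sd$ is feasible and $E(u+sd)$ is smooth in $s$. Thus

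$$
\langle f'(u),d\rangle+\sum_{t:\,L_tu\ne0}c_t\alpha_t|L_tu|^{\alpha_t-2}\langle L_tu,L_td\rangle=0. \tag{3}
$$

Consider the matrix whose rows are the entries of all the $L_t$ and the coordinate forms. By Hadamard's inequality, its minors are at most $\Delta=6^{n/2}$ in absolute value. Put

$$
\tau=\frac{C-\upsilon}{(n+1)\Delta},\qquad \mathcal S=\{t:|L_tu|<\tau\},\qquad \tilde u=\frac{u-\upsilon\mathbf 1}{C-\upsilon}.
$$

For $t\notin\mathcal S$ we have

$$
|L_tu|^{\alpha_t-1}\le1+1/\tau\le Kn\Delta, \tag{4}
$$

so only the terms in $\mathcal S$ remain.

We claim that the system

$$
L_tw=0\quad(t\in\mathcal S),\qquad w_p=\tilde u_p\quad(p\in\mathcal A)
$$

has a solution. Write its scalar equations as $\ell_i(w)=\beta_i$, where $\beta_i\in\{0,1\}$. If it is inconsistent, a solution of a maximal linearly independent subsystem violates one further equation. Cramer's rule then gives at most $n+1$ integers $y_i$ with $|y_i|\le\Delta$, $\sum y_i\ell_i=0$ and $\sum y_i\beta_i\ne0$. Since $|\beta_i-\ell_i(\tilde u)|<1/((n+1)\Delta)$, we obtain the contradiction

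$$
1\le\Big|\sum y_i\beta_i\Big|=\Big|\sum y_i(\beta_i-\ell_i(\tilde u))\Big|<1.
$$

This proves the claim. Let $w$ be a solution.

Now take $t_0\in\mathcal S$ with $L_{t_0}u\ne0$. Change the signs of the entries $\ell$ of the terms in $\mathcal S$ so that $\ell(u)\ge0$. Choose an entry $\ell_0$ of $L_{t_0}$ with $\ell_0(u)\ge|L_{t_0}u|/2$. Consider the polyhedron

$$
d|_{\mathcal A}=0,\qquad \ell(d)=0\ \text{ if }\ell(u)=0,\qquad \ell(d)\ge0\ \text{ if }\ell(u)>0,\qquad \ell_0(d)\ge1,
$$

where $\ell$ runs over these entries. It contains a positive multiple of $\tilde u-w$. A minimal face of a nonempty polyhedron is the solution set of some of its constraints taken as equations [8, Chapter 8]. Here at most one right-hand side is nonzero, and it equals $1$. By Cramer's rule, the polyhedron therefore contains a point $d$ with $\|d\|_\infty\le\Delta$.

Insert this $d$ in (3). All terms in $\mathcal S$ contribute nonnegatively, and $t_0$ contributes at least $\frac12c_{t_0}\alpha_{t_0}|L_{t_0}u|^{\alpha_{t_0}-1}$. By (2) and (4), the rest of (3) is at most $Kn^2\Delta^2=Kn^26^n$ in absolute value. The assertion follows. □

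In two cases a truncation of grey levels gives a much better bound. Part (b) is of the known first order type [2, 11, 12] and is included for comparison.

**Theorem 2.2.** (a) *If $\alpha_1<\alpha_2$, then $\gamma_{\rm glob}(n)\ge\kappa n^{-1/(\alpha_2-\alpha_1)}$.*

(b) *If $c_2$ is replaced by $0$, then $\gamma_{\rm loc}(n)\ge\kappa n^{-1/(1-\alpha_1)}$.*

*Proof.* Let $u\in U$ and $g=|\nabla u(p)|>0$. Let $[s,s+\sigma]$ be the smallest interval containing the values of $u$ on $T(p)$, so that $\sigma\le\sqrt2g$. For $0<\tau\le1$, the map

$$
y\mapsto y-\tau\min\{(y-s)_+,\sigma\}
$$

is $1$-Lipschitz and sends $[\upsilon,C]$ into itself. Apply it to each pixel of $u$ and call the result $v$.

No gradient increases in norm, and $\nabla v(p)=(1-\tau)\nabla u(p)$. Moreover $\|v-u\|_\infty\le\sqrt2\tau g$. By (2) and the subadditivity of $r\mapsto r^{\alpha_2}$,

$$
E(v)-E(u)\le-c_1\big(1-(1-\tau)^{\alpha_1}\big)g^{\alpha_1}+Kn\tau g+c_2n(8\sqrt2\,\tau g)^{\alpha_2}.
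$$

If $u$ is a global minimizer, take $\tau=1$. Since $g\le\sqrt2C$, we get $g^{\alpha_1}\le Kng^{\alpha_2}$, which proves (a). If $c_2=0$ and $u$ is a local minimizer, divide by $\tau$ and let $\tau\to0$. Then $g^{\alpha_1}\le Kng$, which proves (b). □

## 3. Ladder images

In this section, we construct the images that show the sharpness of Theorems 2.1 and 2.2(a). Repeated halving is a familiar source of ill-conditioned linear systems. The task here is to realize it by zeros of $\nabla u$ and $\nabla^2u$ in such a way that only one nonzero term is small.

### 3.1. The layout

A *ladder* of length $m$ has nodes $z_1,\dots,z_m,z_1',\dots,z_m'$, called *levers*. They are joined by connections, called *nets*, as follows:

```
X0 --- z1 --- X1 --- z2 --- ... --- zm --- Xm
       |             |              |
       Y1            Y2             Ym
       |             |              |
X0'--- z1'--- X1'--- z2'--- ... --- zm'--- Xm'
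```

The *middle* net of $z_k$ is $X_k$, and its *outer* nets are $X_{k-1}$ and $Y_k$. Likewise $z_k'$ has the middle net $X_k'$ and the outer nets $X_{k-1}'$ and $Y_k$.

Take $W$ ladders. Merge their nets $X_m$ into one net $P$ and their nets $X_m'$ into one net $Q$. Finally, attach $P$ and $Q$ to one more node $z_*$, the *detector*.

This graph can be drawn without crossings in a grid with four rows and $W(m+2)+1$ columns. The ladders occupy the two inner rows, one after another. The nets $P$ and $Q$ run along the outer rows from the end of the first ladder to the last column, which contains $z_*$. Fold this strip back and forth, replacing the parallel edges at each turn by nested U-shaped paths. The drawing then fits in a square of side $O(\sqrt{Wm})$, and each grid edge has become a path of bounded length.

Magnify the drawing by a large absolute factor. Each net becomes a nearest-neighbour connected set of pixels, its *wire*. Reroute the wires in a box of fixed size around each node so that, in coordinates centred at the node, they end as follows.

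- At a lever, the middle wire is $\{(-j,0):j\ge1\}$. The outer wires are the *upper* wire $\{(0,j):j\ge1\}$ and the *lower* wire $\{(0,-j):j\ge2\}$.
- At the detector, the wire of $P$ is $\{(-j,0):j\ge1\}\cup\{(-1,1)\}$, and that of $Q$ is $\{(j,0):j\ge1\}$.

Rerouting across an annulus requires only that the cyclic order of the wires be kept. This can be arranged because either outer net may be the upper one.

The *body* of a net is the union of the stencils $T(p)$ over its wire. At each lever we also add $(1,0)$ to the middle body and $(-1,-1)$ to the lower body. Pixels outside all bodies are *free*.

There is thus an absolute constant $K_0$ such that the layout fits in the image whenever

$$
Wm\le n/K_0, \tag{5}
$$

and has the following properties, with distances in the maximum norm.

- **(P1)** Within distance $10$ of a node, the only wire pixels are those listed above.
- **(P2)** The bodies are disjoint and at distance at least $3$ from the border. A stencil meeting two bodies lies within distance $5$ of a node.
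- **(P3)** If $W=1$, the bodies have uniformly bounded size.

Let $V$ be the space of images that are constant on each body and whose middle value at each lever is the mean of the two outer values. Then

$$
V=\{u:\ \nabla u=0\text{ on all wires},\ \ \nabla^2u=0\text{ at all levers}\}. \tag{6}
$$

Indeed, the gradient conditions make $u$ constant on each body apart from the added pixels. If the upper, middle and lower values at a lever are $a,x,y$, then

$$
H_{11}=u_{(1,0)}-x,\qquad H_{12}=0,\qquad H_{21}=u_{(-1,-1)}-y,\qquad H_{22}=a-2x+y.
$$

### 3.2. The grey values

Put $h=(C-\upsilon)/10$, $o=(C+\upsilon)/2$, and

$$
\varepsilon=2^{-m}h.
$$

Let $\mathcal Z$ be the set of terms that vanish identically on $V$. Let $t_*$ be the gradient term at $z_*$, and let $\mathcal G$ be the set of all remaining terms.

**Lemma 3.1.** *There is $\bar u\in V$ with values in $[o-3h,o+3h]$ such that $|\nabla\bar u(z_*)|=\varepsilon$ and $|L_t\bar u|\ge h/4$ for all $t\in\mathcal G$. In every ladder, its values on $X_0$ and $X_0'$ differ by $h$.*

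*Proof.* Give the bodies of $X_k,X_k',Y_k$ the values

$$
x_k=o+(-1)^kh+2^{-k-1}h,\qquad x_k'=o+(-1)^kh-2^{-k-1}h,\qquad y_k=o+3(-1)^kh.
$$

Then $2x_k=x_{k-1}+y_k$ and $2x_k'=x_{k-1}'+y_k$, so $\bar u\in V$. Also $x_k-x_k'=2^{-k}h$, and both $|y_k-x_k|$ and $|y_k-x_k'|$ are at least $h$.

First consider a term that depends on no free pixel. If it is at the border, or if its stencil lies in one body, it belongs to $\mathcal Z$. Otherwise it is near a node, by (P2).

Near a lever, an image in $V$ takes the values $x+s$, $x$, $x-s$ on the three bodies. Hence $L_tu$ is $s$ times a fixed integer vector. Either $t\in\mathcal Z$, or $|L_t\bar u|\ge h$.

Near the detector, the body of $P$ consists of rows $0,1$ in the columns $\le0$ and the pixel $(-1,2)$. The body of $Q$ consists of rows $0,1$ in the columns $\ge1$. A stencil $H(p)$ meeting both has $p$ in column $0$ or $1$. It contains three pixels of that column, and so contains a free pixel. A stencil $T(p)$ meeting both has $p$ in column $0$, and it avoids the free pixels only if $p=z_*$. There, $|\nabla\bar u(z_*)|=x_m-x_m'=\varepsilon$.

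It remains to choose the free pixels, which we do in a fixed order. For each term depending on a free pixel, select one entry that does so, and assign it to the last free pixel occurring in it. At most ten entries are assigned to any pixel. Since their coefficients are integers, requiring each to have absolute value at least $h/4$ excludes at most ten intervals of length $h/2$. These cannot cover $[o-3h,o+3h]$. □

Split the regularizer as $G+R$, where

$$
G(u)=\sum_{t\in\mathcal G}c_t|L_tu|^{\alpha_t},\qquad R(u)=\sum_{t\in\mathcal Z\cup\{t_*\}}c_t|L_tu|^{\alpha_t}.
$$

Thus $R(\bar u)=c_1\varepsilon^{\alpha_1}$. The next lemma gives the cost of removing the faint edge.

**Lemma 3.2.** *Suppose that $\|u-\bar u\|_\infty\le\rho h$ with $\rho\le1/4$, and that $\nabla u=0$ on all wires and at $z_*$. Then*

$$
R(u)\ge Wc_2\big(2(1-2\rho)\varepsilon\big)^{\alpha_2}\ge Wc_2\varepsilon^{\alpha_2}.
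$$

*Proof.* Fix one ladder, and now let $x_k,x_k',y_k$ denote the values of $u$ on its wires. The entries $H_{22}$ at $z_k$ and $z_k'$ are

$$
r_k=x_{k-1}-2x_k+y_k,\qquad r_k'=x_{k-1}'-2x_k'+y_k.
$$

Hence $2(x_k-x_k')=(x_{k-1}-x_{k-1}')-(r_k-r_k')$. Since $\nabla u(z_*)=0$ gives $x_m=x_m'$, we obtain

$$
2^{1-m}(x_0-x_0')=\sum_{k=1}^m2^{k-m}(r_k-r_k').
$$

The left side is at least $2(1-2\rho)\varepsilon$. By subadditivity,

$$
\sum_k\big(|r_k|^{\alpha_2}+|r_k'|^{\alpha_2}\big)\ge\big(2(1-2\rho)\varepsilon\big)^{\alpha_2}.
$$

Summing over the ladders proves the lemma. □

## 4. Minimizers with faint edges

In this section, we determine the order of the gaps by solving denoising problems, $A=I$, with data near $\bar u$.

Fix $\alpha_1,\alpha_2,\upsilon,C$ and $a_1,a_2>0$, and write $c_i=\lambda a_i$. The phrase *$\lambda$ is small* means $0<\lambda\le\lambda_0$, where $\lambda_0$ depends only on these six numbers. The constants $K$ in the estimates below are independent of $\lambda$, $W$ and $m$. Only the constants in the statements of Theorems 4.2 and 4.3, which include the lower bounds of Section 2, may depend on $\lambda$.

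Let $\mathcal N=\{u:\|u-\bar u\|_\infty\le h/64\}\subset U$. By (2) and Lemma 3.1, $|L_tu|\ge h/8$ for $u\in\mathcal N$ and $t\in\mathcal G$. Each pixel lies in at most ten stencils, so $G$ is smooth on $\mathcal N$ with

$$
\|G'\|_\infty\le K\lambda,\qquad \|G''\|_{2\to2}\le K\lambda. \tag{7}
$$

If $b\in U$, then $f''=\mathrm{Diag}(b_p/u_p^2)\succeq(\upsilon/C^2)I$ on $U$. Hence $S:=f+G$ is strictly convex on $\mathcal N$ when $\lambda$ is small. Note that $E=S+R$.

**Lemma 4.1.** *If $\lambda$ is small and $\|b-\bar u\|_\infty\le\sqrt\lambda$, then $b\in U$, and every global minimizer satisfies $\|u-\bar u\|_\infty\le K\sqrt\lambda$. In particular, $u\in\mathcal N$.*

*Proof.* We have $b\in U$ as soon as $\sqrt\lambda\le2h$. Replacing one value $u_p$ by $b_p$ lowers $f$ by at least $\upsilon(u_p-b_p)^2/(2C^2)$. It changes at most ten terms, each by at most $K\lambda$. Thus $|u_p-b_p|\le K\sqrt\lambda$. □

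We begin with local minimizers.

**Theorem 4.2.** *If $\lambda$ is small, then $e^{-Kn}\le\gamma_{\rm loc}(n)\le e^{-\kappa n}$ for all large $n$.*

*Proof.* The lower bound follows from Theorem 2.1. For the upper bound, take $W=1$ and $m=\lfloor n/K_0\rfloor$. Fix pixels $p_0,p_0'$ on the wires of $X_0,X_0'$, and put

$$
J(u)=c_1\big(2^{-m}(u_{p_0}-u_{p_0'})\big)^{\alpha_1}\qquad(u\in\mathcal N).
$$

On $V$, each step of the ladder halves the difference between its two sides. Therefore

$$
R=J\quad\text{on }V\cap\mathcal N. \tag{8}
$$

Since $u_{p_0}-u_{p_0'}\ge h/2$ on $\mathcal N$, the function $J$ also satisfies the bounds (7). Choose

$$
b_p=\bar u_p\big(1+\partial_p(G+J)(\bar u)\big).
$$

Then $b\in U$, and $S+J$ is strictly convex on $\mathcal N$ with a critical point at $\bar u$.

We show that $R-J\ge0$ near $\bar u$. The function $c_1|\nabla u(z_*)|^{\alpha_1}-J(u)$ is smooth near $\bar u$ and vanishes on $V$. So it is $O(\operatorname{dist}(u,V))$. By (6), the terms in $\mathcal Z$ add up to at least a positive multiple of $\operatorname{dist}(u,V)^{\max(\alpha_1,\alpha_2)}$. These two constants may depend on $n$, but the second quantity dominates in a sufficiently small neighbourhood of $\bar u$.

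Hence $\bar u$ is a strict local minimizer of $E=(S+J)+(R-J)$. Its gradient at $z_*$ has norm $2^{-m}h$. □

For global minimizers, the answer depends on the order of the exponents.

**Theorem 4.3.** *If $\lambda$ is small, then the following hold for all large $n$.*

(a) *If $\alpha_1\ge\alpha_2$, then $e^{-Kn}\le\gamma_{\rm glob}(n)\le e^{-\kappa n}$.*

(b) *If $\theta:=\alpha_2-\alpha_1>0$, then $\kappa n^{-1/\theta}\le\gamma_{\rm glob}(n)\le K(n/\log n)^{-1/\theta}$.*

*Proof.* The lower bounds follow from Theorems 2.1 and 2.2(a). For the upper bounds, we first show that $\gamma_{\rm glob}(n)\le\varepsilon$ whenever (5) holds and

$$
Wc_2\varepsilon^{\alpha_2}>c_1\varepsilon^{\alpha_1}. \tag{9}
$$

Choose $b_p=\bar u_p(1+\partial_pG(\bar u))$. Then $\|b-\bar u\|_\infty\le K\lambda$ and $S'(\bar u)=0$, so $\bar u$ minimizes $S$ on $\mathcal N$. A global minimizer $u$ of $E$ exists by compactness and lies in $\mathcal N$ by Lemma 4.1. From $E(u)\le E(\bar u)$ we obtain

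$$
R(u)\le R(\bar u)=c_1\varepsilon^{\alpha_1}.
$$

Thus $|\nabla u|\le\varepsilon$ on all wires and at $z_*$. By Lemma 3.2 and (9), these gradients cannot all vanish. Hence $\gamma_{\rm glob}(n)\le\varepsilon$.

In case (a), take $W=\lfloor c_1/c_2\rfloor+1$ and $m=\lfloor n/(K_0W)\rfloor$. For large $n$ we have $\varepsilon\le1$, so (9) holds, and $\varepsilon\le e^{-\kappa n}$.

In case (b), take $m_0=\lceil\theta^{-1}\log_2n\rceil$ and $W=\lfloor n/(K_0m_0)\rfloor$. Let $m$ be the largest integer satisfying (9), that is,

$$
2^{m\theta}<Wh^\theta c_2/c_1.
$$

Since $W$ is of order $n/\log n$, we have $1\le m\le m_0$ for large $n$, so (5) holds. The maximality of $m$ gives $\varepsilon\le2(c_1/(Wc_2))^{1/\theta}$. □

The data above were tuned to $\bar u$. The next theorem shows that exponentially small terms occur without such tuning.

**Theorem 4.4.** *Let $\lambda$ be small and $n$ large, and take $W=1$ and $m=\lfloor n/K_0\rfloor$. Suppose that $\|b-\bar u\|_\infty\le\lambda$. Then every global minimizer $u$ of (1) with $A=I$ has a term with*

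$$
0<|L_tu|\le e^{-\kappa n}.
$$

*This can be taken to be a gradient term if $\alpha_1>\alpha_2$, or if $\alpha_1=\alpha_2$ and $c_1<2^{\alpha_1}c_2$.*

*Proof.* We compare $u$ with a projection of $u$ onto $V$.

Choose a root pixel in each body, and define a matrix $B$ with two kinds of rows. Each non-root pixel $p$ of a body with root $r$ gives the row $u_p-u_r$. Each lever gives the sum of its outer root values minus twice its middle root value. Then $\ker B=V$.

By (P3), each row is a combination, with bounded coefficients, of boundedly many nearby entries of the terms in (6). To see this, sum differences along the wires, and use $H_{11}$ and $H_{21}$ for the added pixels and $H_{22}$ for the lever. Hence

$$
\|Bu\|_1\le K\sum_{t\in\mathcal Z}|L_tu|. \tag{10}
$$

Every system $Bw=\xi$ has a solution with $\|w\|_2\le K\|\xi\|_2$. Indeed, set the free pixels and the roots of $X_0$, $X_0'$ and all $Y_k$ to zero. The other roots are given by $x_k=(x_{k-1}-\xi_{z_k})/2$ and its primed version, which are convolutions with a summable kernel. The non-root pixels are then read off from their own rows.

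Put $\Lambda=\mathrm{Diag}(\bar u)$ and $M=B\Lambda B^T$. The preceding estimate and (P3) show that the spectrum of $M$ lies in some interval $[1/K,K]$. When the rows are ordered along the ladder, $M$ also has bounded bandwidth. We now use the polynomial approximation idea of [3]. In the series

$$
M^{-1}=K^{-1}\sum_{j\ge0}(I-M/K)^j,
$$

the $j$th power has spectral norm at most $(1-K^{-2})^j$ and has $O(j+1)$ nonzero entries in each row and column. So $M^{-1}$ is bounded on $\ell^1$ and $\ell^\infty$, uniformly in $n$.

Let $v=u-\Lambda B^TM^{-1}Bu\in V$. By (10), Lemma 4.1 and $B\bar u=0$,

$$
\|v-\bar u\|_\infty\le K\sqrt\lambda,\qquad \|v-u\|_1\le K\sum_{t\in\mathcal Z}|L_tu|. \tag{11}
$$

In particular, $v\in\mathcal N$. The point $v$ is the orthogonal projection of $u$ onto $V$ for the inner product given by $\Lambda^{-1}$. Therefore $q(v)\le q(u)$, where

$$
q(w)=\frac12\sum_p\frac{(w_p-\bar u_p)^2}{\bar u_p}.
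$$

On the segment from $u$ to $v$,

$$
|\partial_p(S-q)(w)|=\left|\frac{\bar u_p-b_p}{w_p}-\frac{(w_p-\bar u_p)^2}{w_p\bar u_p}+\partial_pG(w)\right|\le K\lambda.
$$

Also $|L_tu|\le K\sqrt\lambda$ for $t\in\mathcal Z$. Together with (11), these facts give

$$
S(v)-S(u)\le K\lambda\sum_{t\in\mathcal Z}|L_tu|\le\omega R(u),\qquad \omega=K\lambda^{(1-\max(\alpha_1,\alpha_2))/2}.
$$

Now $E(u)\le E(v)$, (8) and (11) imply

$$
(1-\omega)R(u)\le R(v)\le c_1\big((1+K\sqrt\lambda)\,\varepsilon\big)^{\alpha_1}. \tag{12}
$$

For small $\lambda$ we have $\omega\le1/2$, so $|L_tu|\le e^{-\kappa n}$ for every term in $R$. By Lemma 3.2, these terms do not all vanish. This proves the first assertion.

Suppose finally that all gradient terms in $R$ vanish. Lemma 3.2 with $\rho=K\sqrt\lambda$, together with (12), gives

$$
(1-\omega)\,c_2\big(2(1-K\sqrt\lambda)\varepsilon\big)^{\alpha_2}\le c_1\big((1+K\sqrt\lambda)\varepsilon\big)^{\alpha_1}.
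$$

This fails for large $n$ if $\alpha_1>\alpha_2$. It fails for small $\lambda$ if $\alpha_1=\alpha_2$ and $c_1<2^{\alpha_1}c_2$. □

*Remark 4.5.* Theorem 4.4 applies when $\bar u$ is rounded to multiples of $\lambda$, so the number of grey levels in the data can be independent of $n$. It also applies to Poisson data. If $I_0b_p\sim\mathrm{Poisson}(I_0\bar u_p)$, Bernstein's inequality gives

$$
\Pr(|b_p-\bar u_p|>\lambda)\le2\exp\Big(-\frac{I_0\lambda^2}{2(C+\lambda)}\Big).
$$

For an exposure $I_0\ge4(C+\lambda)\lambda^{-2}\log n$, the conclusion therefore holds with probability at least $1-2/n$.

*Remark 4.6.* The experiments in [4] use $\alpha_1=\alpha_2=0.7$ and $c_2=2c_1$. These exponents and this ratio fall under Theorem 4.3(a) and the last assertion of Theorem 4.4. We do not claim that the weights used there are small in our sense. For equal exponents, smallness amounts to high photon counts, since multiplying $u,b,\upsilon,C$ by $I_0$ is equivalent to multiplying both weights by $I_0^{\alpha_1-1}$.

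## 5. Conclusion

We have determined how faint an edge of a minimizer of the non-convex hybrid model can be, for sufficiently small weights of fixed ratio. The second order term changes the worst-case gap of local minimizers from polynomial to exponential in the number of pixels. Global minimizers keep a polynomial gap exactly when $\alpha_1<\alpha_2$, and its exponent is then $1/(\alpha_2-\alpha_1)$. In the exponential cases, a threshold that separates edges from flat pixels for all admissible data must itself be exponentially small.

These are worst-case results, and the ladder images are artificial. We do not know whether the logarithm in Theorem 4.3(b) is needed, or whether the upper bounds hold for large weights.
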